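# How Many Queries Does a Manifold Bag Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When multiple instance learning is applied to manifold bags, each labeled example is an $n$-dimensional manifold, of which the learner sees $\rho$ random points. Babenko et al. (2011) showed that $\rho=\gamma^{-O(n)}$ points suffice to learn at margin $\gamma$. We determine how far this can be lowered in agnostic learning to constant accuracy, given a fixed upper bound on the volume of the bags and a fixed lower bound on the reach of the bags and their boundaries. If the number of training bags is unrestricted, the answer is $\Theta(\gamma^{-n/4})$, less than the square root of the number of points needed to reconstruct a bag. If the number of bags is polynomial in $1/\gamma$ and $n\ge2$, the answer is $\gamma^{-(n+1)/2}$ up to a logarithmic factor. Both lower bounds hold for halfspaces and for every learner. The upper bounds hold for Lipschitz classes whose fat-shattering dimension is, respectively, finite at every scale and polynomial in the inverse scale.

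## 1. Introduction

In Multiple Instance Learning (MIL), labels are attached to sets of instances, called bags, and a bag is positive when some instance in it is positive (Dietterich et al., 1997). For finite bags, the number of labels needed depends only mildly on the bag size (Sabato & Tishby, 2012). Babenko et al. (2011) observed that a bag produced by a sliding window is naturally a manifold, and proved margin bounds in which volume and curvature replace the bag size.

A learner cannot read a whole manifold. Theorem 4 of Babenko et al. therefore lets it draw $\rho$ uniform instances from each of $m$ training bags. The theorem asks for enough instances to cover every bag at the scale of the margin $\gamma$. This takes about $\gamma^{-c_0n}$ queries per bag, where $c_0$ is an unspecified constant. The authors found experimentally that raising either $m$ or $\rho$ lowers the error. We ask how small $\rho$ can be, and how far additional bags can replace queries.

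The table gives the answers for fixed geometry, Lipschitz constant and accuracy, under the assumptions of Section 2. Each entry is both an upper bound and a worst-case lower bound.

| Learner | Queries per bag |
|---|---|
| Certifies its error by the highest-scoring query, as in Babenko et al. | $\gamma^{-n}$, up to logarithms |
| Arbitrary, with polynomially many bags ($n\ge2$) | $\gamma^{-(n+1)/2}$, up to a logarithm |
| Arbitrary, with any number of bags | $\Theta(\gamma^{-n/4})$ |

The last row is our main result. Below that threshold, the queries can be exactly independent of the labels even though a halfspace classifies 95% of the bags with margin. At the threshold, learning is possible, although it takes exponentially many bags. When all bags have comparable volume, our bounds also match in volume and reach.

The closest geometric work is on manifold estimation. Recovering a manifold to Hausdorff accuracy $\gamma$ takes about $\gamma^{-n/2}$ random points if it has no boundary (Genovese et al., 2012), and about $\gamma^{-(n+1)/2}$ if it has one (Aamari et al., 2023). The upper bound in the middle row is thus expected, and we obtain it with local convex hulls, an idea we take from Divol (2021). Lower bounds for estimation do not carry over to learning, as the last row shows. Doran & Ray (2016) study MIL with bags that are probability distributions, but do not use their geometry.

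We also use the polynomial method. The approximation of OR by Chebyshev polynomials goes back to Linial & Nisan (1990) and Nisan & Szegedy (1994), and our moment-matching distributions follow Špalek (2008). Related tradeoffs are known for support size estimation (Wu & Yang, 2019), population recovery (Polyanskiy et al., 2017) and secret sharing (Bogdanov et al., 2019). Applied to the fraction of a bag that scores highly, this method gives only the exponent $n/2$. To reach $n/4$ we construct a statistic of a bounded number of queries that exploits curvature and corrects for an unknown boundary.

## 2. Problem Formulation and Analysis

The instance space is $\mathbb R^N$, and $B(x,R)$ is an open Euclidean ball. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. Proofs are in the Appendix.

### 2.1. Geometric Assumptions

A bag $b$ is a compact smooth $n$-dimensional submanifold, $n\ge1$, with a possibly empty boundary $\partial b$. We write $\mu_b$ for its uniform distribution. The *reach* of a closed set is the largest $\tau$ such that each point at distance less than $\tau$ has a unique nearest point in the set (Federer, 1959). We take the condition number to be its reciprocal. As in Theorem 4 of Babenko et al., both the bag and its boundary must be well conditioned.

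**Definition 1** *The class $\mathcal B(v,V,n,\tau)$ consists of the $n$-dimensional bags such that $v\le\mathrm{vol}(b)\le V$ and both $b$ and $\partial b$ have reach at least $\tau$.*

The reach conditions force $\mathrm{vol}(b)\ge c\tau^n$ (Lemma 9). The choice $v=c\tau^n$ therefore imposes no further restriction.

### 2.2. Learning from Uniform Queries

Let $\mathcal H$ be a class of $\lambda$-Lipschitz functions $h:\mathbb R^N\to[0,1]$. By a *halfspace* we mean a $\lambda$-Lipschitz affine function clipped to $[0,1]$. The score of a bag is $\bar h(b)=\max_{x\in b}h(x)$, and $h$ predicts 1 when $\bar h(b)\ge1/2$.

Given a distribution on labeled bags $(b,y)$, let $\mathrm{err}$ denote the probability of a wrong prediction, and let
$$\mathrm{err}_\gamma(h)=\Pr\big[(2y-1)(\bar h(b)-\tfrac12)<\gamma\big].$$
The learner receives the labels of $m$ independent bags and $\rho$ independent draws from $\mu_b$ for each of them. It may return any bag classifier $g$. As in Babenko et al., the limit on queries concerns training, and $g$ is evaluated on whole bags.

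**Definition 2** *A learner has excess error $\epsilon$ if, for every distribution on $\mathcal B(v,V,n,\tau)\times\{0,1\}$,*
$$\mathbb E\,\mathrm{err}(g)\le\inf_{h\in\mathcal H}\mathrm{err}_\gamma(h)+\epsilon .$$

Our bounds are stated in terms of
$$r=\frac\gamma\lambda,\qquad K=\frac{V}{(r\tau)^{n/2}}.$$
Here $r$ is the margin measured as a distance. A piece of a bag of diameter $\sqrt{r\tau}$ is flat to within about $r$, and $K$ counts such pieces. **Throughout we assume $0<\gamma,\epsilon\le1/2$, $r\le\tau$ and $V\ge2\tau^n$**, so that $K\ge2$.

The inequality of Babenko et al. bounds the true error by the error of the sampled bags at margin $2\gamma$. It cannot hold with fewer than order $V/r^n$ queries. To see this, let $\gamma\le1/4$, take one flat negative bag of volume $V$ through a point $x_0$, and set $h(x)=\max\{0,\frac12+\gamma-\lambda|x-x_0|\}$. The true error is 1. The sampled bag has margin $2\gamma$ unless a query falls in $B(x_0,3r)$, which has probability at most $C\rho r^n/V$. Conversely, $V/r^n$ queries cover a bag at scale $r$, up to logarithmic factors. This explains the first row of the table.

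### 2.3. A Limit for Every Learner

We begin with an obstruction that no number of bags can remove.

**Theorem 3** *Let $N\ge n+3$, $V\ge C\tau^n$ and $v\le V/2$, and let $\mathcal H$ contain the halfspaces. Every learner with excess error $1/3$ satisfies*
$$\rho\ge c\sqrt K\qquad\text{and}\qquad\rho\ln(2m)\ge cK .$$
*This remains true when the labels are generated by an instance rule $h^*:\mathbb R^N\to\{0,1\}$, which need not come from $\mathcal H$.*

The hard bags are flat sheets carrying about $K$ bumps, each pointing up or down. A halfspace detects whether any bump in a given group points up, whereas a query reveals at most one bump. Correlations between the bumps can hide the answer from $c\sqrt K$ queries.

### 2.4. Attaining the Limit

An upper bound must handle bags that share no grid or parametrization, and classifiers that may score highly only on a tiny region at the edge of a bag. Neither difficulty changes the exponent. We write $\mathrm{fat}_\delta$ for the fat-shattering dimension.

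**Theorem 4** *Suppose that $\mathrm{fat}_\delta(\mathcal H)<\infty$ for all $\delta>0$. For some finite $m$, there is a learner that returns a member of $\mathcal H$ and has excess error $\epsilon$ using*
$$\rho=\Big\lceil C\sqrt{KV/v}\,\ln(1/\epsilon)\Big\rceil$$
*queries per bag. If $d\ge1$ bounds $\mathrm{fat}_\delta(\mathcal H)$ at all scales, then $m\ge d\ln^2(d/\gamma)\,K^{C\rho}$ suffices.*

For halfspaces we may take $d=N+1$. When $v=V/2$, Theorems 3 and 4 show that the least number of queries allowing excess error $1/3$ is
$$\Theta\Big(\sqrt V\,\big(\lambda/(\gamma\tau)\big)^{n/4}\Big),$$
with constants depending only on $n$. With no assumed lower bound on volume, the upper bound becomes $C(V/\tau^n)(\lambda\tau/\gamma)^{n/4}$, which still has the optimal dependence on $\gamma$.

The proof looks for a quantity $Q(b)\ge0$ that can be estimated without bias from a few queries. It should vanish when the bag scores low and lie in a known interval $[\alpha,\beta]$ when the bag scores high. A polynomial in $Q$ of degree about $\sqrt{\beta/\alpha}$ then approximates the prediction, and it too can be estimated without bias. The task is to make $\beta/\alpha$ as small as $K$.

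Counting high-scoring instances gives the ratio $V/r^n$. We instead count tuples of instances, of diameter about $s\asymp\sqrt{r\tau}$, whose convex hull contains a high-scoring point. Such hulls stay close to the bag. Away from the boundary, a constant fraction of nearby tuples have hulls that pass close to any given point, and this gives the ratio $K$.

For a point on the boundary, we use tuples with several vertices in a layer of thickness $t\asymp r$. These are rare, and the learner does not know where the layer is. We give them extra weight using
$$D_b(x)=t^{-n}\Big(2^n\,\mathrm{vol}\big(b\cap B(x,t)\big)-\mathrm{vol}\big(b\cap B(x,2t)\big)\Big).\tag{1}$$
This quantity is nearly zero in the interior and of constant size on a substantial part of the layer. (Local kernel statistics are also used to find boundaries in density estimation; see Berry & Sauer, 2017.) The weight $1+(s/t)D_b^2$ makes the layer as heavy as the adjacent interior. Since the weight is quadratic in the volume measure, it multiplies the number of queries by only a constant.

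### 2.5. Learning from Fewer Bags

The learner of Theorem 4 relies on rare configurations of queries. When bags are limited, such configurations are not observed, and the boundary determines the cost.

**Theorem 5** *(a) Let $d=\max\{1,\mathrm{fat}_{c\epsilon\gamma}(\mathcal H)\}<\infty$. A learner that returns a member of $\mathcal H$ achieves excess error $\epsilon$ with*
$$\rho=\big\lceil CK\sqrt{\tau/r}\,\ln(1/\epsilon)\big\rceil,\qquad m\ge\frac{Cd}{\epsilon^2}\ln^2\frac{dK}{\epsilon\gamma}.$$
*For bags without boundary, the factor $\sqrt{\tau/r}$ can be omitted.*

*(b) Let $n\ge2$. Under the assumptions of Theorem 3, every learner with excess error $1/3$ and $\ln(2m)\le cK^{1/4}$ satisfies*
$$\rho\ge\frac{cK\sqrt{\tau/r}}{\ln(2m)},$$
*even when the labels are generated by an instance rule.*

For fixed $V,\tau,\lambda$ we have $K\sqrt{\tau/r}\asymp\gamma^{-(n+1)/2}$. This gives the middle row of the table for classes, such as halfspaces, whose fat-shattering dimension is at most polynomial in the inverse scale. Both lower bounds also apply to the iterative querying heuristic of Babenko et al., with $\rho$ equal to the total number of candidates it draws from a bag.

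## 3. Conclusion

In the agnostic model with well-conditioned bags and boundaries, the margin exponent of the query cost is $n/4$ when bags are unlimited. It is $(n+1)/2$ when there are polynomially many bags and $n\ge2$. These results are statistical, and we make no claim about running time. We leave open whether the factor $\sqrt{V/v}$ in Theorem 4 is needed, and what the exact tradeoff between $m$ and $\rho$ is between the two regimes.

## A. Appendix: Proofs

We use the following properties of reach. The tangent cone of a manifold is its tangent space at an interior point, and the inward half of that space at a boundary point.

**Fact 6 [Federer, 1959, Theorems 4.18, 4.8(8) and 4.19]** *Let $M\subset\mathbb R^N$ be closed, with reach at least $\tau$.*

*(a) For $p,x\in M$, the vector $x-p$ is within $|x-p|^2/(2\tau)$ of the tangent cone at $p$.*

*(b) The nearest-point map is 2-Lipschitz on the set of points within $\tau/2$ of $M$.*

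*(c) Let $\Psi$ be a diffeomorphism of $\mathbb R^N$ such that $\Psi$ and $\Psi^{-1}$ are 2-Lipschitz and the derivative of $\Psi$ is $\eta$-Lipschitz. Then $\Psi(M)$ has reach at least $1/(8/\tau+4\eta)$.*

### A.1. Proof of Theorem 3

We first isolate the part of the argument that is shared with Theorem 5(b).

**Lemma 7 [matching moments, after Špalek, 2008]** *For each integer $q\ge1$ there are random variables $w_0,w_1$ in $\{0,\dots,40q^2\}$ whose first $q$ moments agree, with $\Pr[w_0=0]\ge0.9$ and $\Pr[w_1=0]=0$.*

*Proof.* Take the nodes $x_0=1$ and $x_j=40j^2$ for $1\le j\le q$. For polynomials $f$ of degree at most $q$, Lagrange interpolation gives $f(0)=\sum_ja_jf(x_j)$, where $a_j=\prod_{i\ne j}x_i/(x_i-x_j)$. We have $a_0>0$, and for $j\ge1$,
$$|a_j|=\frac1{40j^2-1}\cdot\frac{2(q!)^2}{(q-j)!(q+j)!}\le\frac2{39j^2}.$$
The negative parts $a_j^-$ therefore sum to less than $0.1$. The measures $\delta_0+\sum_ja_j^-\delta_{x_j}$ and $\sum_ja_j^+\delta_{x_j}$ have the same mass and the same first $q$ moments. Normalizing them gives the laws of $w_0$ and $w_1$. ∎

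An *$(L,\xi)$-switch family* consists of two halfspaces $h_0,h_1$ that ignore the last coordinate, two disjoint sets $\Gamma_0,\Gamma_1$ of $L$ cells each, and a bag $b_S\in\mathcal B(v,V,n,\tau)$ inside $\{x_N=0\}$ for each $S\subset\Gamma_0\cup\Gamma_1$. We require two properties.

1. The score $\bar h_j(b_S)$ is $\frac12+\gamma$ if $S$ meets $\Gamma_j$, and $\frac12-\gamma$ otherwise.
2. There are disjoint regions $G_e$, one per cell, each of $\mu_{b_S}$-mass $\xi$. The restriction of $\mu_{b_S}$ to $G_e$ depends only on whether $e\in S$. Its restriction to the complement of all the regions does not depend on $S$.

**Lemma 8** *If an $(L,\xi)$-switch family exists and $h_0,h_1\in\mathcal H$, then excess error $1/3$ requires*
$$\rho>\sqrt{L/40}\qquad\text{and}\qquad\ln(2m)\ge c\min\{\sqrt L,\ 1/(\rho\xi)\},$$
*even for labels generated by an instance rule.*

*Proof.* Fix $q\ge1$ with $40q^2\le L$. Let $\nu_i$ be the law of a uniformly random subset of size $w_i$ of a set of $L$ cells. Let $P_j$ be the law of $b_S$ when $S\cap\Gamma_j\sim\nu_1$ and $S\cap\Gamma_{1-j}\sim\nu_0$ independently.

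In problem $j\in\{0,1\}$, labels are uniform, positive bags have law $P_j$, and negative bags have law $P_{1-j}$. Then $\mathrm{err}_\gamma(h_j)\le0.05$. The two problems differ by flipping the label, so the two errors of any classifier sum to 1. If the laws of the training data are within total variation distance $0.1$, the expected error is at least $0.45$ in one problem. It then exceeds $\mathrm{err}_\gamma(h_j)$ by at least $0.4$.

We now bound that distance. Let $Y$ be the set of cells whose regions are hit by the queries to one bag. By property 2, $Y$ is independent of $S$, and the queries can be simulated from $(Y,S\cap Y)$. Also $|Y|\le\rho$, and $\Pr[U\subset Y]\le(\rho\xi)^{|U|}$ for each set $U$ of cells.

Consider one group $\Gamma$. For $U\subset\Gamma$ with $|U|=i$, put
$$\Delta(U)=\nu_0(U\subset S)-\nu_1(U\subset S)=\Big(\mathbb E\tbinom{w_0}i-\mathbb E\tbinom{w_1}i\Big)\Big/\tbinom Li .$$
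This vanishes for $i\le q$. By inclusion-exclusion, the $\ell_1$ distance between the two laws of $S\cap Y\cap\Gamma$, given $Y$, is at most $\sum_{U\subset Y\cap\Gamma}2^{|U|}|\Delta(U)|$. The sum is zero if $\rho\le q$. If $q\le1/(500\rho\xi)$, its expectation is at most
$$\sum_{i>q}(2\rho\xi)^i\binom{40q^2}i\le\sum_{i>q}(80\mathrm e\,q\rho\xi)^i\le2^{-q}.$$
Summing over both groups and all bags, the total variation distance is zero in the first case and at most $m2^{-q}$ in the second.

If $40\rho^2\le L$, the choice $q=\rho$ defeats the learner. This proves the first inequality. For the second, take $q=\lfloor\min\{\sqrt{L/40},1/(500\rho\xi)\}\rfloor$. Success forces $q<\log_2(10m)$, which also holds when $q=0$.

It remains to make the labels deterministic. Draw $I$ labeled bags from problem $j$, translate the $i$-th by $i$ along the last axis, and take the uniform distribution on the results. These bags are disjoint, so the indicator of the union of the positive ones is an instance rule for their labels.

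Except with probability $(m+1)^2/I$, the training bags and the test bag have distinct indices. They can therefore be coupled, with this failure probability, to independent draws from problem $j$ with independent random translations. The preceding argument applies unchanged to such draws. The margin error of $h_j$ is still at most $0.05$ on average. Hence, for large $I$, some $j$ and some realization give excess error greater than $1/3$. ∎

**The construction.** Fix a convex body $\Omega_0$ with smooth boundary such that
$$[-1,1]^{n-1}\times[-2,2]\subset\Omega_0\subset[-2,2]^n .$$
For example, take $\{x:\sum_if(x_i)\le1\}$, where $f$ is smooth, even, convex, zero on $[-1,1]$, and $f(2)=1$. Let $\Omega=a\Omega_0$ have volume $V/2$, and place it in the first $n$ coordinates of $\mathbb R^N$.

Put $w=C_1\sqrt{r\tau}$. For a cube $e$ of side $w$, let $\phi_e\ge0$ be a scaled copy of a fixed smooth bump, supported in the interior of $e$ and of maximum $2r$. Its first and second derivatives have norms at most $Cr/w$ and $Cr/w^2$. Choose $C_1\ge2$ so that these are at most $1$ and $1/(8\tau)$. Since $V\ge C\tau^n$, we may assume that $a\ge w$ and that $\Omega$ and $\partial\Omega$ have reach at least $16\tau$.

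Place a grid of $(2\lfloor a/w\rfloor)^n$ cubes of side $w$ in $[-a,a]^n$, and divide them equally into $\Gamma_0$ and $\Gamma_1$. Thus $L\ge cK$. Define $\Psi_S:\mathbb R^N\to\mathbb R^N$ as follows. For each $e\in\Gamma_j$, add $\phi_e(x_1,\dots,x_n)$ to coordinate $n+1+j$ if $e\in S$, and subtract it otherwise.

The map $\Psi_S$ is a shear whose inverse is the opposite shear. By Fact 6(c), the bag $b_S=\Psi_S(\Omega)$ and its boundary have reach at least $\tau$. The area element lies in $[1,\sqrt2]$ and does not depend on $S$. So all the $b_S$ have the same volume, which lies in $[V/2,V]$.

Property 1 holds for the clipped versions of $\frac12+\lambda(x_{n+1+j}-r)$. Property 2 holds with $G_e=e\times\mathbb R^{N-n}$ and $\xi\le1/(2L)$. Lemma 8 gives $\rho\ge c\sqrt K$ and $\ln(2m)\ge c\min\{\sqrt K,K/\rho\}$. The first inequality implies $K/\rho\le C\sqrt K$, and the theorem follows. ∎

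### A.2. Proof of Theorem 4

Rescale lengths so that $\tau=1$. Set
$$t=c_1r,\qquad s=\sqrt t,\qquad k=2n+1,$$
where $c_1\le1/512$ is a sufficiently small constant depending on $n$. We first describe the local geometry of a bag, then reduce learning to testing, and finally construct the test.

**Lemma 9 [local shape]** *Let $M$ be $b$ or $\partial b$, of dimension $j$. Let $p\in M$ and $0<R\le1/10$, and let $\pi(x)$ be the orthogonal projection of $x-p$ on $T_pM$. Write $M_R=M\cap B(p,R)$.*

*(a) For $x,y\in M$ within distance $R$ of $p$,*
$$|x-p-\pi(x)|\le|x-p|^2/2,\qquad(1-3R)|x-y|\le|\pi(x)-\pi(y)|\le|x-y| .$$

*(b) If $B(p,R)$ misses $\partial M$, then $\pi(M_R)\supset\{z\in T_pM:|z|<R-R^2\}$.*

*(c) If $p\in\partial M$, with inward unit normal $\nu\in T_pM$, then within $T_pM$,*
$$\{|z|<R-R^2,\ \langle z,\nu\rangle>|z|^2\}\subset\pi(M_R)\subset\{|z|<R,\ \langle z,\nu\rangle\ge-R^2\}.$$

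*(d) In all cases, $cR^j\le\mathrm{vol}_j(M_R)\le CR^j$.*

*Proof.* The first inequality in (a) follows from Fact 6(a). That fact also bounds the second fundamental form by 1, first in the interior and then everywhere by continuity. By Fact 6(b), projecting the segment $[p,y]$ gives a path in $M$ of length at most $2R$. Hence the tangent projectors at $p$ and $y$ differ by at most $2R$ in operator norm. The component of $x-y$ normal to $T_pM$ is thus at most $|x-y|^2/2+2R|x-y|\le3R|x-y|$. This proves (a).

Let $G$ be the convex open set that (b) or (c) claims is covered. Points with $|x-p|=R$ do not project into $G$. In case (c), neither do points $x\in\partial M\cap M_R$, since Fact 6(a) for $\partial M$ gives $\langle x-p,\nu\rangle\le|x-p|^2/2\le|\pi(x)|^2$. It follows that $\pi(M_R)\cap G$ is closed in $G$ by compactness, and open by invariance of domain.

This intersection is nonempty. It contains $0$ in case (b). In case (c) it contains the projections of points near $p$ on a curve leaving $p$ in direction $\nu$. It therefore equals $G$. The other inclusion in (c) follows from Fact 6(a).

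The upper bound in (d) follows from (a). For the lower bound, apply (b) to $B(p,R/2)$ if that ball misses $\partial M$. Otherwise apply (c), with radius $R/2$, at a boundary point in that ball. ∎

**Lemma 10 [detecting the boundary]** *The function $D_b$ in (1) has the following properties.*

*(a) For each $p\in\partial b$, there is a relatively open set $E_p\subset b\cap B(p,2t)$ of volume at least $ct^n$ on which $D_b\ge c$.*

*(b) For each $x\in b$, we have $\int_{b\cap B(x,9s)}(1+D_b^2/s)\,d\mathrm{vol}\le Cs^n$.*

*Proof.* (a) Apply Lemma 9 at $p$ with $R=4t$, and let
$$E_p=\{x\in b\cap B(p,4t):|\pi(x)-\tfrac54t\nu|<t/4\}.$$
Parts (a) and (c) of that lemma give $E_p\subset B(p,2t)$ and $\mathrm{vol}(E_p)\ge ct^n$. Let $F$ be the inward half of $T_pb$. The same parts show that, for $x\in E_p$ and $u\in\{t,2t\}$,
$$\mathrm{vol}(b\cap B(x,u))=\mathrm{vol}(F\cap B(\pi(x),u))+O(t^{n+1}).$$
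The point $\pi(x)$ lies at depth between $t$ and $3t/2$ in $F$. Within $T_pb$, the smaller ball is therefore contained in $F$, while the larger loses a cap of height at least $t/2$. Hence $D_b(x)\ge c-Ct$, which suffices when $c_1$ is small.

(b) Lemma 9(d) gives $|D_b|\le C$ everywhere on $b$. At distance at least $2t$ from $\partial b$, parts (a) and (b) of that lemma give $|D_b|\le Ct$. Such points contribute at most $Cs^n$ to the integral.

By Lemma 9(d) for $\partial b$, a maximal $t$-separated subset of $\partial b\cap B(x,10s)$ has at most $C(s/t)^{n-1}$ points. Balls of radius $3t$ around them cover the remaining points. These have total volume at most $Cts^{n-1}=Cs^{n+1}$, so they also contribute at most $Cs^n$. ∎

Call $W\subset b$ a *bulk set* if $\mathrm{vol}(W)\ge cs^n$. Call it a *rim set* if $\mathrm{vol}(W)\ge cs^{n+1}$ and $D_b\ge c$ on $W$.

**Lemma 11 [small convex hulls]** *(a) If points of $b$ form a set of diameter at most $8s$, their convex hull lies within $128t$ of $b$.*

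*(b) For every $a\in b$ there are sets $W_1,\dots,W_k$, each a bulk set or a rim set, such that every tuple in $W_1\times\dots\times W_k$ has diameter at most $8s$ and a convex hull passing within $9t$ of $a$. If $\partial b$ is empty, they are all bulk sets.*

*Proof.* (a) Let $z\notin b$ be a convex combination of the points $x_i$, and let $p\in b$ be nearest to $z$. Then $|x_i-p|\le16s$. The unit vector $u$ in direction $z-p$ has nonpositive inner product with the tangent cone at $p$. Fact 6(a) gives $\langle x_i-p,u\rangle\le128t$, and averaging gives $|z-p|\le128t$.

(b) We use the following observation. Suppose that $M\in\{b,\partial b\}$ has dimension $j$, that $p\in M$, and that $B(p,s)$ misses $\partial M$. Take a regular simplex in $T_pM$ with center $0$ and circumradius $s/2$, and lift its vertices to points $p_i\in M$ by Lemma 9(b). The $j+1$ *patches* $M\cap B(p_i,s/(4n))$ lie in $B(p,s)$.

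Choose one point from each patch. Their projections have $0$ in their convex hull, because the simplex has inradius $s/(2j)$. By Lemma 9(a), the hull of the chosen points passes within $t/2$ of $p$. When $j=0$, the same conclusion holds with the single patch $\{p\}$.

If $B(a,s)$ misses $\partial b$, apply this observation to $b$ at $a$. The patches are bulk sets, and we repeat one of them to obtain $k$ sets.

Otherwise, let $p$ be a boundary point nearest to $a$, with inward normal $\nu$. Then $|a-p|<s$ and $a-p\perp T_p\partial b$. So $a$ is within $t/2$ of $p+u\nu$ for some $-t\le u<s$. By Lemma 9(c), some $q\in b\cap B(p,3s)$ has $\pi(q)=2s\nu$, and then $|q-p-2s\nu|\le9t/2$. Thus $a$ is within $6t$ of the segment $[p,q]$.

The ball $B(q,s)$ misses $\partial b$. Indeed, its points $y$ satisfy $\langle y-p,\nu\rangle>s$, whereas boundary points in $B(p,4s)$ satisfy $\langle y-p,\nu\rangle\le8t$. The observation applied to $b$ at $q$ therefore gives $n+1$ bulk sets.

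Applied to $\partial b$ at $p$, the observation gives $n$ boundary patches. Replace each patch by the union of the sets $E_y$ over its points $y$. By Lemma 9(d), a maximal $4t$-separated subset of a patch has at least $c(s/t)^{n-1}$ points. Their sets $E_y$ are disjoint, so the union is a rim set.

All $2n+1$ sets lie in $B(p,4s)$. The hull of any tuple chosen from them passes within $t/2$ of $q$ and within $5t/2$ of $p$. It therefore passes within $9t$ of $a$. ∎

**Scoring a tuple.** For a $k$-tuple $\mathbf x$, let $Z(\mathbf x)$ consist of its convex combinations whose coefficients are multiples of $1/\lceil8k/s\rceil$. If $\mathbf x$ has diameter at most $8s$, each point of its hull is within $t$ of $Z(\mathbf x)$. Let $\varphi$ equal 0 below $1/4$, equal 1 above $3/4$, and be linear in between. Define
$$\chi_{h,\theta}(\mathbf x)=\mathbf 1\{\mathrm{diam}(\mathbf x)\le8s\}\ \varphi\Big(\frac{\max_{z\in Z(\mathbf x)}h(z)-\theta}\gamma\Big).$$
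We have $128\lambda t\le\gamma/4$. Lemma 11, with $a$ a maximizer of $h$ on $b$, therefore gives
$$\begin{aligned}\bar h(b)\le\theta\ &\Longrightarrow\ \chi_{h,\theta}=0\text{ on }b^k,\\ \bar h(b)\ge\theta+\gamma\ &\Longrightarrow\ \chi_{h,\theta}=1\text{ on }W_1\times\dots\times W_k .\end{aligned}\tag{2}$$

For a sample $X$ of $\rho$ queries, let $Z_X$ be the union of $Z(\mathbf x)$ over all $k$-tuples from $X$, allowing repetitions. Its size is at most $J=\lceil C\rho/s\rceil^k$.

An *$(\epsilon,\Lambda)$-test*, where $\Lambda\ge1$, is a family of functions $\Phi_{h,\theta}(X)$ with two properties.

- For every bag, $\mathbb E\,\Phi_{h,\theta}(X)\in[0,1]$. This mean is 0 if $\bar h(b)\le\theta$, and at least $1-\epsilon$ if $\bar h(b)\ge\theta+\gamma$.
- We have $|\Phi_{h,\theta}|\le\Lambda$ and $|\Phi_{h,\theta}(X)-\Phi_{h',\theta}(X)|\le(\Lambda/\gamma)\max_{Z_X}|h-h'|$.

**Lemma 12 [from tests to learners]** *Suppose an $(\epsilon,\Lambda)$-test exists, and let $d\ge\max\{1,\mathrm{fat}_{\epsilon\gamma/(4\Lambda)}(\mathcal H)\}$. Then a learner returning a member of $\mathcal H$ has excess error $9\epsilon$ whenever*
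$$m\ge\frac{C\Lambda^2d}{\epsilon^2}\ln^2\frac{d\Lambda J}{\epsilon\gamma}.$$

*Proof.* Use the loss $\ell_h=1-\Phi_{h,1/2}$ on positive bags and $\ell_h=\Phi_{h,1/2-\gamma}$ on negative bags. The first property gives
$$\mathrm{err}(h)-\epsilon\le\mathbb E\,\ell_h\le\mathrm{err}_\gamma(h)+\epsilon .$$
The training losses depend on $h$ at no more than $mJ$ points. By Theorem 12.8 of Anthony & Bartlett (1999), $\mathcal H$ has a sup-norm cover on these points, of radius $\epsilon\gamma/\Lambda$, whose size $\mathcal N$ satisfies $\ln\mathcal N\le Cd\ln^2(mJ\Lambda/(\epsilon\gamma))$. By the second property, this is an $\epsilon$-cover of the losses.

Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected uniform deviation of the empirical losses by
$$2\epsilon+C\Lambda\sqrt{\ln(2\mathcal N)/m}\le3\epsilon .$$
A hypothesis that minimizes the empirical loss to within $\epsilon$ thus has excess error at most $3\epsilon+2\cdot3\epsilon$. ∎

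**Lemma 13 [Chebyshev amplification]** *For $0<2\alpha\le\beta$ there is a polynomial $P$ of degree at most $C\sqrt{\beta/\alpha}\ln(1/\epsilon)$ such that $P(0)=0$, $0\le P\le1$ on $[0,\beta]$, and $P\ge1-\epsilon$ on $[\alpha,\beta]$. The absolute values of its coefficients sum to at most $(C+C/\beta)^{\deg P}$.*

*Proof.* With $T_q$ the Chebyshev polynomial of degree $q$, take
$$P(x)=1-T_q\Big(\frac{\beta+\alpha-2x}{\beta-\alpha}\Big)^2\Big/\,T_q\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big)^2 .$$
The polynomial $T_q$ is bounded by 1 in absolute value on $[-1,1]$ and increases on $[1,\infty)$. Moreover, $T_q(\frac{\beta+\alpha}{\beta-\alpha})\ge\frac12\exp(2q\sqrt{\alpha/\beta})$, and the absolute coefficients of $T_q$ sum to at most $3^q$. The claims follow. ∎

**Constructing the test.** Say that a function of bags has *degree* at most $j$ if it equals $\int f\,d\mu_b^{\otimes j}$ for a bounded kernel $f$ that does not depend on $b$. The kernel is then an unbiased estimator from $j$ queries. Linear combinations preserve a degree bound. Degrees add under multiplication, since the kernels can be evaluated on separate queries.

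We first find a substitute for the unknown volume. The function
$$u(b)=s^{-n}\iint\mathbf 1\{|x-y|<s\}\,d\mu_b(x)\,d\mu_b(y)$$
has degree at most 2. By Lemma 9(d), it is within constant factors of $1/\mathrm{vol}(b)$, so it lies in $[c/V,C/v]$. Let $P_0$ be the polynomial of Lemma 13 for this interval and accuracy $1/2$. Since $P_0(0)=0$, the quantity $A(b)=P_0(u(b))/u(b)$ is a polynomial in $u(b)$. It has degree at most $C\sqrt{V/v}$ and satisfies
$$c\,\mathrm{vol}(b)\le A(b)\le C\,\mathrm{vol}(b).$$

Next define
$$\widehat D_b(x)=\frac{A(b)}{t^n}\int\big(2^n\mathbf 1\{|x-y|<t\}-\mathbf 1\{|x-y|<2t\}\big)\,d\mu_b(y),$$
$$d\sigma_b(x)=\frac{A(b)}{s^n}\Big(1+\frac{\widehat D_b(x)^2}s\Big)d\mu_b(x),\qquad Q_{h,\theta}(b)=\int\chi_{h,\theta}\,d\sigma_b^{\otimes k}.$$
After expansion, each of the $k$ copies of $\sigma_b$ involves at most three factors $A(b)$ and three integrations against $\mu_b$. Hence $Q_{h,\theta}$ has degree at most $C\sqrt{V/v}$.

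Since $\widehat D_b=D_b\,A(b)/\mathrm{vol}(b)$, the measure $\sigma_b$ is within constant factors of $s^{-n}(1+D_b^2/s)\,d\mathrm{vol}$. Every bulk set and every rim set therefore has $\sigma_b$-mass at least $c$.

In the other direction, Lemma 10(b) gives $\sigma_b(B(x,9s))\le C$ for $x\in b$. By Lemma 9(d), the bag is covered by $CV/s^n\le CK$ such balls. All points of a tuple with $\chi_{h,\theta}\ne0$ are within $8s$ of the first, so
$$0\le Q_{h,\theta}(b)\le\sigma_b(b)\,C^{k-1}\le CK .$$
By (2), $Q_{h,\theta}(b)=0$ if $\bar h(b)\le\theta$, and $Q_{h,\theta}(b)\ge\prod_i\sigma_b(W_i)\ge c$ if $\bar h(b)\ge\theta+\gamma$.

Let $P$ be the polynomial of Lemma 13 for the interval $[c,CK]$ and accuracy $\epsilon$. Then $P(Q_{h,\theta})$ has degree at most $\rho=\lceil C\sqrt{KV/v}\ln(1/\epsilon)\rceil$. Its kernel $\Phi_{h,\theta}$ has the first property of a test.

For the second property, expand the kernel as a linear combination of products of distance indicators and at most $\rho$ factors $\chi_{h,\theta}$. The numbers $v$, $1/s$ and $1/t$ are at most $K^C$. By Lemma 13, the absolute coefficients sum to at most $K^{C\sqrt{V/v}}$ for $A$ and for $Q_{h,\theta}$, and hence to at most $K^{C\rho}$ for $\Phi_{h,\theta}$. Each factor $\chi_{h,\theta}$ lies in $[0,1]$ and is $(2/\gamma)$-Lipschitz in the values of $h$ on $Z_X$. The second property thus holds with $\Lambda=K^{C\rho}$.

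Replacing $\epsilon$ by $\epsilon/9$ and applying Lemma 12 proves both assertions of the theorem. ∎

### A.3. Proof of Theorem 5

**Part (a).** Keep the notation of A.2, with $\tau=1$. Let $\Phi_{h,\theta}(X)$ be the maximum of $\chi_{h,\theta}$ over all $k$-tuples from $X$, allowing repetitions. By (2), it vanishes when $\bar h(b)\le\theta$. When $\bar h(b)\ge\theta+\gamma$, it equals 1 unless the queries miss some $W_i$. Each $W_i$ has volume at least $cs^{n+1}$, so the failure probability is at most $k\exp(-c\rho s^{n+1}/V)$.

Since $V/s^{n+1}\le CK/\sqrt r$, the stated value of $\rho$ gives an $(\epsilon/9,2)$-test. If there is no boundary, all the $W_i$ are bulk sets, and $s^n$ replaces $s^{n+1}$. In both cases $J\le(K/\epsilon)^C$, and Lemma 12 completes the proof.

**Part (b).** Return to $\Omega$, $a$ and $w$ from A.1. This time place $(2\lfloor a/w\rfloor)^{n-1}$ cubes of side $w$ in $[-a,a]^{n-1}$, and divide them equally into $\Gamma_0$ and $\Gamma_1$. Since $n\ge2$,
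$$L\ge cK^{(n-1)/n}\ge c\sqrt K .$$
Use bumps $\phi_e$ in $n-1$ variables, with the same height and derivative bounds as before. Let $\Psi_S$ add
$$\sum_{e\in S\cap\Gamma_0}\phi_e(x_1,\dots,x_{n-1})-\sum_{e\in S\cap\Gamma_1}\phi_e(x_1,\dots,x_{n-1})$$
to coordinate $n$, and put $b_S=\Psi_S(\Omega)$. The shear preserves volume within $\mathbb R^n$, so $\mathrm{vol}(b_S)=V/2$. Fact 6(c) gives both reach bounds as before.

Above each point of a cell, the bag is the interval $[-2a,2a]$ shifted by at most $2r$. Property 1 of a switch family holds for the clipped versions of
$$\tfrac12+\lambda\big((-1)^jx_n-2a-r\big),\qquad j\in\{0,1\}.$$
For property 2, take
$$G_e=\{x:(x_1,\dots,x_{n-1})\in e,\ |x_n|\ge2a-2r\}.$$
The bags coincide outside these regions, and $b_S\cap G_e$ depends only on whether $e\in S$. A shift lengthens one end of a column exactly as much as it shortens the other, so $\mathrm{vol}(b_S\cap G_e)=4rw^{n-1}$ for every $S$. Thus $\xi=8rw^{n-1}/V$, and $1/\xi\ge cK\sqrt{\tau/r}$.

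Lemma 8 now gives
$$\ln(2m)\ge c\min\Big\{K^{1/4},\ \frac{K\sqrt{\tau/r}}\rho\Big\}.$$
If the constant in the hypothesis on $m$ is small enough, the minimum must be attained by the second term. This proves (b). ∎
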